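# The Interaction Order Needed for Optimal Subagging: A Minimax Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral analyses of subagging describe a base learner by its subsample size $k$, its highest Hoeffding interaction order $M$, and its total variance $V$. Its bias is treated as a separate input. We show that the first three quantities determine the best possible bias. For $s$-Hölder regression on $[0,1]^d$ with unknown design, the minimax risk of subagging over all base learners with these parameters is, up to constant factors,

$$n^{-2s/(2s+d)}+\min\{M^2,\;k\Lambda\}^{-\min\{1,\,2s/d\}},$$

where $\Lambda=\log(eV)$ if $2s\le d$ and $\Lambda=\log(ekV)$ if $2s>d$. In particular, the interaction order that is necessary and sufficient for rate-optimal regression is $n^{\max\{2s,d\}/(4s+2d)}$, which always lies between $n^{1/4}$ and $n^{1/2}$. The result holds for every smoothness and dimension, with no logarithmic gap.

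## 1 Introduction

Subagging averages a base learner over subsamples of size $k$ drawn from $n$ observations (Bühlmann and Yu, 2002). It leaves the bias unchanged and multiplies the $c$-th Hoeffding component of the variance by at most $\alpha^c$, where $\alpha=k/n$. Su et al. (2026) read this as a low-pass filter and use it to study the choice of $\alpha$.

Their model has two independent ingredients. The variance spectrum vanishes above a *structural interaction capacity* $M$, and the squared bias decays as a power of $k$. High orders then enter only as noise to be removed. However, the mean prediction of a learner with capacity $M$ is a polynomial of degree $M$ in the data distribution, whereas the regression function is a ratio of densities. Capacity must therefore constrain bias. This suggests two questions:

- ***How high an interaction order does a learner need in order to be statistically optimal?***
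- ***Since the filter removes high-order variance, how much bias can a base learner eliminate by accepting more of that variance?***

We answer both up to constant factors. Our contributions are as follows.

- **Sharp Bias Floor:** Every base learner has worst-case squared bias at least of order $\min\{M^2,k\Lambda\}^{-\min\{1,2s/d\}}$ (Theorem 4.1). No sequence of learners with fixed capacity is consistent throughout the model.
- **Poisson Spectral Envelope:** We construct learners that attain this floor. Their Hoeffding spectra lie below a Poisson-shaped profile, whose parameter subagging multiplies by $\alpha$ (Theorem 4.3).
- **Minimax Law:** These bounds give the minimax risk as a function of $(n,k,M,V)$ (Theorem 5.1). The least interaction order and the least subsample size needed for optimality follow (Corollaries 5.2 and 5.3).

## 2 Related Work

### 2.1 Variance and Bias of Subagged Estimators

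The variance formula for U-statistics is due to Hoeffding (1948). Su et al. (2026) and Nikoo et al. (2026) study its consequences for a given kernel. Bias has mostly been studied for particular learners, such as honest trees (Wager and Athey, 2018).

The closest upper bound is that of Biau et al. (2010): the subagged nearest neighbor rule attains the Lipschitz minimax rate for $d\ge3$ with $k\asymp n^{d/(d+2)}$. Demirkaya et al. (2018) cancel its leading bias with a signed combination of two subsample sizes, assuming a smooth positive design density. We optimize over all base learners and assume nothing about the design.

### 2.2 Lower Bounds for Constrained Estimators

The unconstrained rate $n^{-2s/(2s+d)}$ is classical (Stone, 1982; Györfi et al., 2002). Derumigny and Schmidt-Hieber (2023) prove that small bias forces large variance in several models. We use their $\chi^2$ change-of-expectation inequality, which goes back to Hammersley, Chapman and Robbins, with complex measures. Interaction order also appears as *coordinate degree* in high-dimensional testing (Kunisky, 2024). We know of no earlier determination of ***the interaction order required for nonparametric regression***.

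### 2.3 Polynomial Approximation in Estimation

Polynomials of degree $K$ resolve the scale $K^{-2}$ at an endpoint. This fact underlies the approximate degree of OR (Nisan and Szegedy, 1994) and accelerated iterative regularization (Engl et al., 1996). Logarithmic gains in effective sample size are familiar from the estimation of unseen species (Orlitsky et al., 2016; Wu and Yang, 2019).

Kong and Valiant (2018) estimate explained variance using unbiased estimates of a polynomial in the covariance matrix, with constants of size $K^{O(K)}$. Our second learner follows the same idea, but needs the much smaller variance factor $\exp(CK^2/k)$. A factor of this form appears for binomial mixtures in Lee and Kennedy (2026). Our first learner uses the counting method of Clarkson and Shor (1989) and Gärtner and Welzl (2001).

## 3 Mathematical Framework

This section fixes the model and the class of learners. Constants $C$ (large) and $\kappa$ (small) are positive, depend only on $(s,d,L)$, and may change between lines. The same applies to the constants in $\asymp$ and $\gtrsim$. Appendix A collects the notation.

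### 3.1 Problem Setup

We observe i.i.d. pairs $Z_i=(X_i,Y_i)$, $i\le n$, with law $P$ on $[0,1]^d\times[-1,1]$. Fix $s,L>0$ and put $\ell=\lceil s\rceil-1$.

**Assumption 3.1 (Hölder Regression with Unknown Design).** The law $P$ belongs to the set $\mathcal P$ of laws whose regression function has a version $f$ with the following properties. Its partial derivatives of order at most $\ell$ are bounded by $L$, and those of order $\ell$ are $(s-\ell)$-Hölder with constant $L$. The marginal $P_X$ is arbitrary.

A base learner is a measurable function $h(x;z_1,\dots,z_k)$ that is symmetric in the $z_i$ and lies in $L^2(P_X\otimes P^k)$ for every $P\in\mathcal P$. Its subagged version and integrated squared bias are

$$\hat F_{n,k}(x)=\binom nk^{-1}\sum_{|S|=k}h(x;Z_S),\qquad \mathrm{Bias}^2_P(h)=\int\big(\mathbb E_Ph(x;Z_{1:k})-f(x)\big)^2\,P_X(dx).$$

The case $k=n$ covers every symmetric square-integrable estimator.

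### 3.2 The Hoeffding Spectrum and Interaction Capacity

The $c$-th Hoeffding projection is

$$h_c(x;z_1,\dots,z_c)=\int h(x;\cdot)\,d\big[(\delta_{z_1}-P)\otimes\cdots\otimes(\delta_{z_c}-P)\otimes P^{k-c}\big].$$

Let $\bar\zeta_c$ be its squared norm in $L^2(P_X\otimes P^c)$, and write $(k)_c=k(k-1)\cdots(k-c+1)$. Hoeffding's formula, in the form used by Su et al., is

$$\mathrm{Var}_n(h):=\int\mathrm{Var}\,\hat F_{n,k}(x)\,P_X(dx)=\sum_{c=1}^k\frac{(k)_c}{(n)_c}\binom kc\bar\zeta_c\;\le\;\sum_{c=1}^k\alpha^c\binom kc\bar\zeta_c. \tag{1}$$

In particular, $\mathrm{Var}_k(h)$ is the integrated variance of the base learner itself.

**Definition 3.2 (Capacity and Variance Budget).** A learner has *capacity at most $M$* if $\bar\zeta_c=0$ for all $c>M$ and all $P\in\mathcal P$. For integers $1\le M\le k\le n$ and $V\in[1,\infty]$, let $\mathcal H(k,M,V)$ consist of the learners of capacity at most $M$ with $\mathrm{Var}_k(h)\le V$ for all $P\in\mathcal P$. Set

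$$\mathcal R(n,k,M,V)=\inf_{h\in\mathcal H(k,M,V)}\ \sup_{P\in\mathcal P}\ \mathbb E_P\|\hat F_{n,k}-f\|^2_{L^2(P_X)}.$$

We specify learners through their means. A *polynomial functional of degree $j$* has the form $\theta(x;Q)=\int G(x;\cdot)\,dQ^j$, where $G$ is bounded and measurable and $Q$ ranges over signed measures of total mass one. For $k\ge j$, its *U-statistic* is the average of $G$ over all ordered $j$-tuples of distinct indices in $\{1,\dots,k\}$. Define

$$D^c\theta(x;z_1,\dots,z_c)=\partial_{t_1}\cdots\partial_{t_c}\,\theta\Big(x;P+\sum_{i\le c}t_i(\delta_{z_i}-P)\Big)\Big|_{t=0}.$$

**Lemma 3.3 (Spectrum of a Polynomial Functional).** *The U-statistic of $\theta$ has mean $\theta(x;P)$ and capacity at most $j$, and*

$$\binom kc\bar\zeta_c\le\frac{(e/k)^c}{c!}\,\|D^c\theta\|^2_{L^2(P_X\otimes P^c)}.$$

*This remains true if the observations carry independent auxiliary marks, $P$ denotes the marked law, and the marks are averaged out of the learner.*

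*Proof Sketch.* The derivative $D^c\theta$ equals $(k)_c\,h_c$. Appendix B gives this standard calculation.

## 4 The Bias Floor and the Spectral Envelope

This section gives matching lower and upper bounds for a single base learner. Put

$$\beta=\min\Big\{\frac12,\frac sd\Big\},\qquad \omega=\max\Big\{0,1-\frac d{2s}\Big\},\qquad \Lambda=\begin{cases}\log(eV),&2s\le d,\\ \log(ekV),&2s>d,\end{cases}$$

and define the *effective sample size* $m=\min\{M^2,\,k\Lambda\}$.

### 4.1 The Bias Floor

**Theorem 4.1 (Bias Floor).** *Every $h\in\mathcal H(k,M,V)$ satisfies*

$$\sup_{P\in\mathcal P}\mathrm{Bias}_P^2(h)\ge\kappa\,m^{-2\beta}.$$

*Proof Sketch and Methodological Insight.* Give one design point mass $t$, and let $u(t)$ be the fraction of its signal that the learner misses on average. Then $u(0)=1$, and capacity $M$ makes $u$ a polynomial of degree $M$. A variance budget instead bounds $u$ on a complex disc of radius about $\Lambda/k$, so that $u$ is close there to a polynomial of degree about $\Lambda$. In either case, Chebyshev extrapolation shows that $u$ cannot be small at all of a set of masses of order at least $1/m$. We assign these masses at random to many design points. The full proof is in Appendix C.

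**Remark 4.2 (Fixed Capacity Excludes Bias Decay).** For $V=\infty$, the proof uses finitely many finitely supported laws, which depend on $M$ but not on $k$. Hence, for any sequence of learners with capacity at most $M$, there is a fixed $P\in\mathcal P$ and an atom of $P_X$ at which the bias does not tend to zero. With $M$ fixed, Assumptions 5.1 and 5.3 of Su et al. therefore cannot both hold throughout $\mathcal P$.

### 4.2 The Poisson Spectral Envelope

**Theorem 4.3 (Poisson Spectral Envelope).** *There are constants $C_0,C_1$ with the following property. For all integers $K\ge2$ and $k\ge C_0K$, there is a base learner of capacity at most $C_0K$ such that, for every $P\in\mathcal P$ and $1\le c\le k$,*

$$\mathrm{Bias}_P^2(h)\le CK^{-4\beta},\qquad \binom kc\bar\zeta_c\le K^{-2\omega}\,\frac{(C_1K^2/k)^c}{c!}.$$

*Consequently, by (1), for every $n\ge k$,*

$$\mathrm{Var}_n(h)\le K^{-2\omega}\big(e^{C_1K^2/n}-1\big). \tag{2}$$

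*Proof Sketch and Methodological Insight.* For $2s\le d$, we start from a rule determined by a bounded number of selected observations. Its mean depends on the sample size $j$ only through $(1-p)^j$ and its derivatives, where $p$ is the chance that a new observation changes the selection. A signed mixture over $j\le C_0K$ replaces $(1-p)^j$ by a polynomial that decays at $p\approx K^{-2}$. For $2s>d$, we apply a similar polynomial to the covariance matrix of multiscale features. In both cases, each derivative with respect to $P$ costs only a factor $CK$. Section 7 defines the learners, and Appendix D contains the proof.

**Remark 4.4 (High Orders Need Not Be Heavy).** If $k\gg K^2$, the envelope decays rapidly from $c=1$. High-order components must then be present for some laws, but they carry little variance. If $k\asymp K$, Theorem 4.1 forces the worst-case variance of the base learner to be exponential in $K$. Even so, (2) shows that subagging makes this variance small once $n\gg K^2$.

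## 5 Minimax Bias-Variance Trade-off and Optimal Subsampling

We now combine the two bounds. Write

$$\varepsilon_n=n^{-2s/(2s+d)},\qquad m_n=n^{\max\{2s,d\}/(2s+d)},$$

so that $m_n^{-2\beta}=m_n^{1-\omega}/n=\varepsilon_n$.

### 5.1 The Minimax Law

**Theorem 5.1 (Minimax Risk of Subagging).** *For all $s,L>0$, $d\ge1$, $1\le M\le k\le n$ and $V\in[1,\infty]$,*

$$\mathcal R(n,k,M,V)\asymp\varepsilon_n+\min\{M^2,\,k\Lambda\}^{-2\beta}.$$

*Proof Sketch.* The lower bound combines Theorem 4.1 with Assouad's lemma. For the upper bound, apply Theorem 4.3 with $K^2$ a small multiple of $\min\{m,m_n\}$. Appendix E checks both constraints.

### 5.2 Thresholds for Optimality

**Corollary 5.2 (Least Interaction Order and Subsample Size).** *Along any sequence of parameters, $\mathcal R=O(\varepsilon_n)$ if and only if $M=\Omega(\sqrt{m_n})$ and $k\Lambda=\Omega(m_n)$. In particular, the least capacity of a rate-optimal estimator has order*

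$$n^{\max\{2s,d\}/(4s+2d)}.$$

*Proof.* By Theorem 5.1, $\mathcal R=O(\varepsilon_n)$ is equivalent to $m=\Omega(m_n)$. For the last claim take $k=n$ and $V=\infty$. ∎

In practice, a variance budget is imposed by the number of subsamples drawn.

**Corollary 5.3 (Finite Ensembles).** *Suppose the ensemble averages $B\ge n$ independent uniform subsamples of size $k$. Its minimax risk over all base learners has order*

$$\varepsilon_n+\big(k\min\{k,\log(eB)\}\big)^{-2\beta}.$$

*Proof.* By the law of total variance, the risk equals

$$\mathrm{Bias}_P^2(h)+(1-1/B)\,\mathrm{Var}_n(h)+\mathrm{Var}_k(h)/B.$$

For the upper bound, use Theorem 5.1 with $M=k$ and $V=B\varepsilon_n\ge B^{d/(2s+d)}$. For the lower bound, we may assume that the worst-case risk is at most one. Then $h\in\mathcal H(k,k,B)$, for which $\Lambda\le2\log(eB)$. The risk is at least that of the complete ensemble, so Theorem 5.1 applies. ∎

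**Remark 5.4 (Interaction Is the Price of an Unknown Design).** If $P_X$ were known, one could use the orthogonal series estimator for a $D$-dimensional space of piecewise polynomials in $L^2(P_X)$. It has capacity one and risk at most $D/n+CD^{-2s/d}$. The need for higher orders comes entirely from not knowing $P_X$.

## 6 Concrete Case Study: Lipschitz Regression

Take $s=1$ and $d\ge2$. Theorem 5.1 becomes

$$\mathcal R\asymp n^{-2/(d+2)}+M^{-4/d}+\big(k\log(eV)\big)^{-2/d}.$$

The smallest rate-optimal parameters have the following orders.

| Variance budget | Subsample size $k$ | Capacity $M$ |
|---|---|---|
| $V=1$ | $n^{d/(d+2)}$ | $n^{d/(2d+4)}$ |
| $V=n$ | $n^{d/(d+2)}/\log n$ | $n^{d/(2d+4)}$ |
| $V=\infty$ | $n^{d/(2d+4)}$ | $n^{d/(2d+4)}$ |

Thus the subsample size of Biau et al. (2010) is optimal among learners of bounded variance. Without that restriction, its square root is necessary and sufficient.

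## 7 Algorithm Design

This section defines the two learners behind Theorem 4.3. Both use the Jackson-type polynomial $r$ of degree $q(K-1)$ given by

$$r(\sin^2u)=\Big(\frac{\sin Ku}{K\sin u}\Big)^{2q},\qquad r(0)=1. \tag{3}$$

### 7.1 Rough Regime ($2s\le d$): A Signed Mixture of Convex Hull Rules

Let $H=\binom{d+\ell}{d}+1$ and $q=H+1$. For a query $x$, let $\psi_x(x')\in\mathbb R^{H-1}$ list the monomials in $x'-x$ of degree at most $\ell$.

1. **Lift.** Define $a_x^\pm(x')=\big(\pm H\psi_x(x'),\,|x'-x|^s\big)\in\mathbb R^H$. Mark observation $i$ with independent vectors $U_i^+,U_i^-$, uniform on the ball of radius $1/K$ in $\mathbb R^H$. Its two *vertices* are $a_x^\pm(X_i)+U_i^\pm$.
2. **Project.** For a marked sample $S$, let $v(S)$ be the point nearest to $y^*=(\psi_x(x),-2/K)$ in the convex hull of the origin and all vertices. Let $\lambda_i^\pm$ be its convex coefficients, which are almost surely unique. Predict $g(S)=H\sum_i(\lambda_i^+-\lambda_i^-)Y_i$.
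3. **Mix.** Expand $\rho(p):=r(p/2)=\sum_{j=0}^{q(K-1)}w_j(1-p)^j$. Output $\sum_jw_j\,\hat g_j$, where $\hat g_j$ is the average of $g$ over all $j$-subsets of the $k$ observations and over the marks.

### 7.2 Smooth Regime ($2s>d$): Unbiased Accelerated Least Squares

Let $q=2$, and let $J$ be the least integer with $2^{Js}\ge K$.

1. **Features.** Let $\phi_j(x)$ have one block for each dyadic cube of side $2^{-j}$. The block of the cube containing $x$ lists the monomials of degree at most $\ell$ in $2^j(x-\text{center})$. The other blocks are zero. Put $\phi=\big(\kappa\,2^{j(d/2-s)/2}\phi_j\big)_{0\le j\le J}$, with $\kappa$ chosen so that $|\phi|^2\le1/2$.
2. **Functional.** Put $\Sigma_Q=\int\phi\phi^\top dQ$, $b_Q=\int y\,\phi\,dQ$ and $\tilde r(t)=(1-r(t))/t$. Define $\theta(x;Q)=\phi(x)^\top\tilde r(\Sigma_Q)\,b_Q$, which has degree $2K-2$.
3. **Output** the U-statistic of $\theta$.

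## 8 Conclusion

For a base learner that must work across designs, bias is tied to the Hoeffding spectrum. Interaction order $M$ supports an effective sample size of $M^2$, and a variance budget $V$ supports one of $k\Lambda$. The smaller of the two determines the minimax risk of subagging.

The results are worst-case over designs, and the lower bound uses designs with atoms. Our learners use the value of $s$, and we make no claim about their running time or empirical performance. Adaptation to $s$ and the corresponding laws for restricted design classes are not addressed here.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $n,\ k,\ \alpha$ | Sample size, subsample size, and their ratio $k/n$ |
| $M,\ V$ | Capacity and variance budget of the base learner |
| $\bar\zeta_c$ | Integrated Hoeffding variance component of order $c$ |
| $\beta,\ \omega$ | $\min\{1/2,s/d\}$ and $\max\{0,1-d/(2s)\}$ |
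| $m,\ m_n$ | Effective sample size, and the value needed for the rate $\varepsilon_n$ |
| $K,\ r,\ \rho$ | Degree parameter, the polynomial (3), and $\rho(p)=r(p/2)$ |

## Appendix B: Proof of Lemma 3.3

Let $h$ be the U-statistic. Then $\int h\,dQ^k=\theta(x;Q)$ whenever $Q$ has mass one. Differentiating and using symmetry gives $D^c\theta=(k)_c\,h_c$, which vanishes for $c>j$. Hence

$$\binom kc\bar\zeta_c=\frac{\|D^c\theta\|^2}{c!\,(k)_c},$$

and $(k)_c\ge(k!)^{c/k}\ge(k/e)^c$. Averaging out marks preserves the mean and replaces each $h_c$ by a conditional expectation, which cannot increase its norm. ∎

## Appendix C: Proof of Theorem 4.1

We treat two cases together.

- **Case I:** $M^2\le k\Lambda$. Put $K=M$ and $T=1/4$.
- **Case II:** $k\Lambda<M^2$, so that $1\le\Lambda<k$. Put $K=\lceil30\Lambda\rceil$ and $T=\Lambda/(4k)\le1/4$.

In both cases $\tau:=T/(4K^2)$ satisfies $\tau\le1/16$ and $\tau\asymp1/m$. Let $N=\lfloor1/(4\tau)\rfloor$ if $2s\le d$, and $N=1$ otherwise. Then $N\tau\le1/4$, and $N\tau\ge1/8$ when $2s\le d$.

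**Step 1: The laws.** Choose points $x_0,\dots,x_N\in[0,1]^d$ at mutual distance at least $\kappa N^{-1/d}$. Put $\delta=\kappa_0N^{-s/d}$, where $\kappa_0\le1/2$ is a small constant. For each $\sigma\in\{\pm1\}^N$, a sum of disjoint smooth bumps gives a function in the Hölder ball with $f(x_0)=0$ and $f(x_i)=\delta\sigma_i$.

Let $P_{t,\sigma}\in\mathcal P$ put mass $t_i$ on $x_i$ and the remaining mass on $x_0$, with labels $\pm1$ of mean $f$. Note that $N\tau\delta^2\asymp m^{-2\beta}$.

Apply the capacity condition to such a law with all masses positive. It shows that, on the finite set $\{x_0,\dots,x_N\}\times\{\pm1\}$, each $h(x_i;\cdot)$ is a sum of functions of at most $M$ observations. Hence $\int h(x_i;\cdot)\,dQ^k$ is a polynomial of degree at most $M$ in $Q$, for complex measures $Q$ of mass one on this set.

**Step 2: The prior.** Let $\tau_0<\dots<\tau_K$ be the extremal points of the Chebyshev polynomial $\mathsf T_K$ transplanted to $[\tau,T]$. Lagrange interpolation gives numbers $a_j$ with $p(0)=\sum_ja_jp(\tau_j)$ for every polynomial $p$ of degree at most $K$. The $a_j$ alternate in sign, so

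$$\sum_j|a_j|=\mathsf T_K\Big(\frac{T+\tau}{T-\tau}\Big)=\cosh\Big(2K\operatorname{artanh}\frac1{2K}\Big)\le2.$$

Let $\nu$ put mass $|a_j|$ on each $\tau_j$ and an additional unit mass on $T$. Its total mass is at most 3. Draw the $t_i$ independently from the law that equals $\frac{\tau}{3t}\nu(dt)$ on $[\tau,T]$ and puts its remaining mass at 0. Draw the signs independently and uniformly.

Since $\mathbb Et_i\le\tau$, the event $E_i=\{\sum_{j\ne i}t_j\le1/2\}$ has probability at least $1/2$. It is independent of $(t_i,\sigma_i)$. On it, $P_{t,\sigma}$ is a probability law with mass at least $1/4$ on $x_0$.

**Step 3: Reduction to one polynomial.** Fix $i$ and values $(t_j,\sigma_j)_{j\ne i}$ satisfying $E_i$. For complex $z,\mu$, let $Q_{z,\mu}$ give mass $z(1\pm\mu)/2$ to $(x_i,\pm1)$. It keeps the masses at the points $x_j$ with $j\notin\{0,i\}$ and splits the remainder equally between $(x_0,\pm1)$. Put

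$$\theta_i(z,\mu)=\int h(x_i;\cdot)\,dQ_{z,\mu}^k,\qquad u_i(z)=1-\frac{\theta_i(z,\delta)-\theta_i(z,-\delta)}{2\delta}.$$

Then $u_i(0)=1$ and $\deg u_i\le M$. The squared bias at $x_i$, averaged over $\sigma_i$, is at least $\delta^2u_i(t_i)^2$.

Let $\langle\cdot\rangle$ average over a uniform index $i$ and over the other coordinates conditioned on $E_i$. Set $u=\langle u_i\rangle$. For every draw from the prior, the sum over $i$ of $\mathbf 1_{E_i}t_i$ times the squared bias at $x_i$ is at most $\sup_P\mathrm{Bias}_P^2(h)$. Taking expectations and using Jensen's inequality gives

$$\sup_P\mathrm{Bias}_P^2(h)\ge\frac{N\tau\delta^2}{6}\int u^2\,d\nu. \tag{4}$$

**Step 4: Approximation by degree $K$.** We claim that some polynomial $p$ of degree at most $K$ has $p(0)=1$ and $|p-u|\le1/4$ on $[0,T]$. In Case I, take $p=u$.

In Case II, let $v_i$ be the variance of $h(x_i;\cdot)$ under $Q_*=Q_{T,\delta}$. Repeat the averaging of Step 3 for variances, keeping only $t_i=T$ and $\sigma_i=1$. This gives $V\ge N\tau\langle v_i\rangle/12$. By the definitions of $N$ and $\Lambda$, in both regimes

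$$\langle v_i\rangle\le192\,K^2e^{\Lambda}.$$

Let $|z|\le2T$ and $|\mu|\le1$. At each of $(x_i,\pm1)$, the measure $Q_*$ has mass at least $T/4$ and differs from $Q_{z,\mu}$ by at most $3T$. At each of $(x_0,\pm1)$, it has mass at least $1/8\ge T/2$ and differs by at most $3T/2$. Therefore

$$\int\Big|\frac{dQ_{z,\mu}}{dQ_*}\Big|^2dQ_*\le1+81T.$$

By the Cauchy–Schwarz inequality,

$$|\theta_i(z,\mu)-\theta_i(T,\delta)|\le\sqrt{v_i}\,(1+81T)^{k/2}\le\sqrt{v_i}\,e^{11\Lambda}.$$

The odd part of $\mu\mapsto\theta_i(z,\mu)$ obeys the same bound and vanishes at $\mu=0$. The Schwarz lemma then gives $|1-u_i(z)|\le\sqrt{v_i}\,e^{11\Lambda}$. After averaging, $|1-u(z)|\le14Ke^{12\Lambda}$ for $|z|\le2T$.

Let $p$ be the degree-$K$ Taylor polynomial of $u$ at 0. Since $K\ge30\Lambda\ge30$, Cauchy's estimates give, on $[0,T]$,

$$|p-u|\le14Ke^{12\Lambda}2^{-K}\le14K(3/4)^K\le1/4.$$

**Step 5: Conclusion.** We have $1=\sum_ja_jp(\tau_j)\le\sum_j|a_j|\,|u(\tau_j)|+1/2$. The Cauchy–Schwarz inequality gives $\int u^2d\nu\ge1/8$. By (4), the worst-case squared bias is at least $N\tau\delta^2/48\ge\kappa m^{-2\beta}$. ∎

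## Appendix D: Proof of Theorem 4.3

By Lemma 3.3, it suffices to show that each learner is the U-statistic of a functional $\theta$ of degree at most $qK$ satisfying

$$\|\theta(\cdot;P)-f\|_{L^2(P_X)}\le CK^{-2\beta},\qquad\|D^c\theta\|\le K^{-\omega}(CK)^c\quad(c\ge1). \tag{5}$$

### D.1 Estimates for the Polynomial

For $\eta>0$, let $\mathcal E_\eta$ be the ellipse $z=\sin^2(u+\mathrm i\eta)$, $|u|\le\pi/2$. Its foci are 0 and 1.

**Lemma D.1.**

*(i) On and inside $\mathcal E_\eta$, $|r(z)|\le e^{2qK\eta}\min\{1,(K^2|z|)^{-q}\}$. On $[0,1]$, $0\le r(t)\le1$ and $\sqrt t\,r(t)\le1/K$.*

*(ii) For $z\in\mathcal E_\eta$ and $t\in[0,1/2]$,*
$$|z|\ge\eta^2+(2u/\pi)^2,\qquad|z-t|\ge\eta\max\{\sqrt t,\sqrt{|z|/2}\}.$$

*(iii) For integers $b,j\ge0$ and $p\in[0,1]$,*
$$p^{j/2}|\rho^{(b+j)}(p)|\le C^{b+j+1}K^{2b+j}(1+K^2p)^{-q}.$$

*Proof.* (i) If $|\operatorname{Im}w|\le\eta$, then $|\sin Kw|\le e^{K\eta}$. Also $\sin Kw/\sin w$ is a sum of $K$ exponentials, each of modulus at most $e^{K\eta}$. Taking $w$ real gives the second statement.

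(ii) We use $|\sin(a+\mathrm i\eta)|^2=\sin^2a+\sinh^2\eta$, which gives the first bound. Write $t=\sin^2v$ with $0\le v\le\pi/4$, and assume $u\ge0$ by symmetry. Then

$$z-t=\sin(u-v+\mathrm i\eta)\,\sin(u+v+\mathrm i\eta).$$

The first factor has modulus at least $\eta$. For the second, use $\sin(u+v)\ge\max\{\sin v,\ \sin u/\sqrt2\}$.

(iii) Put $l=b+j$, $t=p/2$ and $\eta=(l+1)/K$. By (ii), the disc of radius $\frac12\eta\max\{\sqrt t,\eta\}$ about $t$ lies inside $\mathcal E_\eta$. If $t\ge\eta^2$, then $|z|\ge t/2$ on this disc. Otherwise $K^2t\le(l+1)^2$. In both cases (i) gives $|r|\le C^{l+1}(1+K^2t)^{-q}$ on the disc. Cauchy's estimate and $l!\le(l+1)^l$ yield

$$|r^{(l)}(t)|\le C^{l+1}K^l\max\{\sqrt t,1/K\}^{-l}(1+K^2t)^{-q},$$

which implies the claim. ∎

### D.2 The Rough Regime

Assume $2s\le d$, so that $\beta=s/d$ and $\omega=0$. Let $\Delta(x;S)\le1$ be the distance from $(\psi_x(x),0)$ to the convex hull of the origin and the unperturbed vectors $a_x^\pm(x')$, $x'\in S$. The next lemma extends the disjoint-ball argument for nearest neighbor distances (Biau and Devroye, 2015).

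**Lemma D.2 (Packing).** *For any $x_0,\dots,x_j\in[0,1]^d$, not necessarily distinct,*

$$\sum_i\Delta\big(x_i;\{x_l\}_{l\ne i}\big)^{d/s}\le C.$$

*Proof.* Write $\Delta_i$ for the $i$-th distance, discard the terms with $\Delta_i=0$, and put $R_i=\Delta_i^{1/s}$. Separate the target from the hull by the optimal unit linear functional, and let $\mu\ge0$ be its maximum on the hull. Its first $H-1$ coordinates define a polynomial $\pi$ of degree at most $\ell$ with

$$\pi(x_i)=\mu+\Delta_i,\qquad H|\pi(x_l)|\le\mu+|x_l-x_i|^s\quad(l\ne i).$$

After rescaling we obtain $\pi_i$ with $\pi_i(x_i)=1$ and $|\pi_i(x_l)|\le1/H\le1/2$ whenever $l\ne i$ and $|x_l-x_i|\le R_i$. This has two consequences.

*(a) A set of diameter $R$ contains fewer than $H$ points $x_i$ with $R_i\ge R$.* Otherwise the $H\times H$ matrix $(\pi_i(x_l))$ would be strictly diagonally dominant. This is impossible, because the polynomials span a space of dimension at most $H-1$.

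*(b) The ball $B(x_i,R_i)$ contains an open ball of radius $2\kappa R_i$ with none of the points $x_0,\dots,x_j$.* Let $A\ge1$ be the maximum of $|\pi_i|$ on the closed ball of radius $R_i/2$ about $x_i$. By equivalence of norms on polynomials, $|\nabla\pi_i|\le CA/R_i$ on $B(x_i,R_i)$. Hence $|\pi_i|>1/2$ on a ball of radius $4\kappa R_i$ about the maximizer. That ball contains no $x_l$ with $l\ne i$, and it contains a ball of half its radius that also misses $x_i$.

Let $\operatorname{dist}(y)=\min_l|y-x_l|$. By (b) and continuity, $\operatorname{dist}=2\kappa R_i$ at some point of $B(x_i,R_i)$. Let $W_i\subset[-2,3]^d$ be the ball of radius $\kappa R_i$ about that point. If $y\in W_i$, then $\kappa R_i\le\operatorname{dist}(y)\le3\kappa R_i$, and so

$$R_i\ge\operatorname{dist}(y)/(3\kappa),\qquad|x_i-y|\le2\operatorname{dist}(y)/\kappa.$$

By (a), each $y$ lies in at most $C$ of the balls $W_i$. Comparing volumes gives $\sum_iR_i^d\le C$. ∎

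For i.i.d. $X,X_1,\dots,X_j$, exchangeability and Jensen's inequality now give

$$\mathbb E\,\Delta(X;X_1,\dots,X_j)^2\le Cj^{-2\beta}. \tag{6}$$

**The hull rule.** Fix $x$, and let $P$ now denote the marked law. Almost surely the origin and the vertices are in general position, meaning that any $H+1$ or fewer of them are affinely independent. The point $y^*$ lies outside the hull because of its last coordinate. The supporting hyperplane at $v(S)$ therefore contains at most $H$ of these points, and the coefficients $\lambda_i^\pm$ are unique.

Let $A(S)$ be the set of observations with a positive coefficient. Then $|A(S)|\le H$ and $|g(S)|\le H$.

Let $\bar g$ denote $g$ with each $Y_i$ replaced by $f(X_i)$. We have $|v(S)-y^*|\le\Delta(x;S)+3/K$. Removing the marks, the combination $\sum_{i,\pm}\lambda_i^\pm a_x^\pm(X_i)$ is within $\Delta(x;S)+6/K$ of $(\psi_x(x),0)$. Taylor's theorem gives $f(x')=\langle\xi,\psi_x(x')\rangle+O(|x'-x|^s)$ with $|\xi|\le C$. It follows that

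$$|\bar g(S)-f(x)|\le C\big(\Delta(x;S)+1/K\big). \tag{7}$$

**A counting identity.** Call a tuple $A$ of marked observations *basic* if it is in general position and $A(A)=A$. The empty tuple is basic. Let $\mathcal V(A)$ be the set of marked observations having a vertex $a$ with $\langle y^*-v(A),\,a-v(A)\rangle>0$. Put $p(A)=P(\mathcal V(A))$, and let $\nu_b$ be the restriction of $P^b$ to basic tuples. Neither basicness nor membership in $\mathcal V(A)$ depends on the labels.

Let $A\subseteq S$, with $S$ in general position. By the variational characterization of projections and uniqueness of the coefficients, $A(S)=A$ exactly when $A$ is basic and $S\setminus A$ avoids $\mathcal V(A)$. In that case $g(S)=g(A)$. For a sample $S_j$ of size $j$ and any bounded symmetric $G$, it follows that

$$\mathbb E\,G(A(S_j))=\sum_{b=0}^{\min\{j,H\}}\binom jb\int G(A)\,(1-p(A))^{j-b}\,\nu_b(dA). \tag{8}$$

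Moreover, $\sum_jw_j\binom jb(1-p)^{j-b}=(-1)^b\rho^{(b)}(p)/b!$. The same characterization therefore shows that the learner of Section 7.1 is the U-statistic, with marks averaged out, of

$$\theta(x;Q)=\sum_{b=0}^H\frac{(-1)^b}{b!}\int_{\text{basic}}g(A)\,\rho^{(b)}\big(Q(\mathcal V(A))\big)\,Q^b(dA). \tag{9}$$

Below we use the levels $t_l=2^l/K^2$ and the elementary bound

$$(1+K^2p)^{-q}\le2^q\sum_{l\ge0}2^{-lq}\,\mathbf 1\{p\le t_l\}. \tag{10}$$

**Bias.** Put $G=\bar g-f(x)$. Since $\sum_jw_j=\rho(0)=1$, identity (8) gives

$$\theta(x;P)-f(x)=\sum_{b=0}^H\frac{(-1)^b}{b!}\int G\,\rho^{(b)}(p)\,d\nu_b.$$

For $t\le1/(2H)$ and $j=\lceil1/t\rceil$, we have $\binom jb(1-t)^j\ge\kappa t^{-b}$. Applying (8) to $|G|$ then gives

$$\int_{p\le t}|G|\,d\nu_b\le Ct^b\,\mathbb E|G(A(S_j))|.$$

For $t\ge K^{-2}$, the left side thus has $L^2(P_X)$ norm at most $Ct^{b+\beta}$, by (6) and (7). The same bound is trivial for $t>1/(2H)$, because $G$ is bounded. Lemma D.1(iii) and (10) now give

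$$\|\theta(\cdot;P)-f\|_{L^2(P_X)}\le C\sum_{b=0}^HK^{2b}\sum_{l\ge0}2^{-lq}\,t_l^{b+\beta}\le CK^{-2\beta},$$

since $b+\beta\le H+1/2<q$.

**Derivatives.** For $0\le a\le b\le H$, let $\Phi_t(z_1,\dots,z_a)$ be the probability that adding $b-a$ independent observations produces a basic tuple with $p\le t$. We claim that

$$\|\Phi_t\|_{L^2(P^a)}\le Ct^{b-a/2}. \tag{11}$$

We may assume $t\le1/(2H)$. Taking $G=1$ in (8) gives $\mathbb E\Phi_t\le Ct^b$. Next, append $j=\lceil1/t\rceil$ independent observations to $z_1,\dots,z_a$. Consider the events that the selected set consists of $z_1,\dots,z_a$ and a prescribed $(b-a)$-subset of the new observations. These events are disjoint, so $\binom j{b-a}(1-t)^j\Phi_t\le1$ almost surely. Thus $\Phi_t\le Ct^{b-a}$. Multiplying the two bounds proves (11).

Now differentiate (9). Of the $c$ derivatives, some number $a\le b$ act on $Q^b$ and the others act on $\rho^{(b)}$. This produces at most $C^c$ terms. Up to relabeling and a factor $\pm1/b!$, each is the integral over basic $A$ of

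$$g(A)\,\rho^{(b+c-a)}(p(A))\prod_{i=a+1}^c\big(\mathbf 1\{z_i\in\mathcal V(A)\}-p(A)\big)$$

against $(\delta_{z_1}-P)\otimes\cdots\otimes(\delta_{z_a}-P)\otimes P^{b-a}$.

Centering is a contraction in $L^2$, so for an upper bound we may replace each $\delta_{z_i}-P$ by $\delta_{z_i}$. For fixed $A$, the product has $L^2$ norm at most $p(A)^{(c-a)/2}$. By Minkowski's inequality, Lemma D.1(iii), (10) and (11), each term has $L^2(P^c)$ norm at most

$$C^cK^{2b+c-a}\sum_{l\ge0}2^{-lq}\,t_l^{b-a/2}\le(CK)^c.$$

This holds for every $x$, which proves (5) in the rough regime.

### D.3 The Smooth Regime

Assume $2s>d$, so that $\beta=1/2$. The dimension $D$ of $\phi$ satisfies $D\le C2^{Jd}\le CK^{2-2\omega}$.

**Approximation.** Let $f_j$ be the piecewise Taylor polynomial of $f$ on the cubes of level $j$, and put $f_{-1}=0$. Then $\|f-f_j\|_\infty\le C2^{-js}$. Consequently $f_j-f_{j-1}=\phi_j^\top\xi_j$ with $|\xi_j|^2\le C2^{j(d-2s)}$. Summing over levels gives $f_J=\phi^\top w^*$ with

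$$|w^*|^2\le C\sum_j2^{j(d/2-s)}\le C,\qquad\|f-f_J\|_\infty\le C/K.$$

Write $\Sigma=\Sigma_P$ and $b=b_P$. The spectrum of $\Sigma$ lies in $[0,1/2]$. For every vector $y$, the Cauchy–Schwarz inequality gives $|\langle y,b-\Sigma w^*\rangle|\le|\Sigma^{1/2}y|\,\|f-f_J\|_\infty$. Hence

$$b=\Sigma w^*+\Sigma^{1/2}\xi\quad\text{with}\quad|\xi|\le C/K.$$

**Bias.** We have

$$\Sigma^{1/2}\big(\tilde r(\Sigma)b-w^*\big)=-\Sigma^{1/2}r(\Sigma)w^*+(I-r(\Sigma))\xi.$$

By Lemma D.1(i), this vector has norm at most $C/K$. Therefore $\|\theta(\cdot;P)-f\|_{L^2(P_X)}\le C/K$.

**Derivatives.** Fix $c\ge1$ and take $\eta=c/K$. For $Q$ near $P$, Cauchy's formula gives

$$\tilde r(\Sigma_Q)b_Q=-\frac1{2\pi\mathrm i}\oint_{\mathcal E_\eta}\frac{r(z)}z\,(z-\Sigma_Q)^{-1}b_Q\,dz. \tag{12}$$

The term $z^{-1}(z-\Sigma_Q)^{-1}$ contributes nothing, because all its poles are enclosed and it decays like $|z|^{-2}$.

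Write $R=(z-\Sigma)^{-1}$. By Lemma D.1(ii), on the contour we have

$$\sqrt{|z|}\ge\eta\ge1/K,\qquad\|\Sigma^{1/2}R\|\le1/\eta,\qquad\|\Sigma R\|\le1+|z|\,\|R\|\le3\sqrt{|z|}/\eta.$$

Let $\Xi_i=\phi(X_i)\phi(X_i)^\top-\Sigma$, and let $\chi_i$ be the centered version of $\phi(X_i)\big(\phi(X_i)^\top Rb+Y_i\big)$. The $c$-th derivative of $(z-\Sigma_Q)^{-1}b_Q$ in the directions $\delta_{Z_i}-P$ is

$$\sum_{\pi}R\,\Xi_{\pi(1)}\cdots R\,\Xi_{\pi(c-1)}\,R\,\chi_{\pi(c)}, \tag{13}$$

summed over permutations of $\{1,\dots,c\}$. For any fixed complex vector $y$,

$$\mathbb E|\Sigma^{1/2}R\,\Xi_iy|^2\le\mathbb E\big[|\Sigma^{1/2}R\phi|^2\,|\phi^\top y|^2\big]\le\eta^{-2}|\Sigma^{1/2}y|^2. \tag{14}$$

For the last factor of (13), write $\phi^\top Rb+Y=\phi^\top v+(Y-f_J(X))$, where $v=zRw^*+R\Sigma^{1/2}\xi$. The contour bounds give $|\Sigma^{1/2}v|\le C|z|/\eta$. Also $|Y-f_J(X)|\le C$ and $\mathbb E|\Sigma^{1/2}R\phi|^2=\|\Sigma R\|_{\mathrm{HS}}^2\le D\|\Sigma R\|^2$. Hence

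$$\big(\mathbb E|\Sigma^{1/2}R\chi_i|^2\big)^{1/2}\le\frac{C|z|}{\eta^2}+\frac{C\sqrt{D|z|}}\eta\le\frac{C\sqrt D\,|z|}{\eta^2}. \tag{15}$$

On the contour, $|dz|\le2\sqrt{|z|}\,e^\eta\,du$. Lemma D.1 with $q=2$ therefore gives

$$\oint|r(z)|\,|dz|\le\frac{2e^{5K\eta}}{K^4}\int_{\mathbb R}\frac{du}{(\eta^2+(2u/\pi)^2)^{3/2}}\le\frac{Ce^{5c}}{K^4\eta^2}.$$

The $L^2(P_X)$ norm of $\phi^\top y$ is $|\Sigma^{1/2}y|$. In each term of (13), use independence to apply (14) $c-1$ times, and then apply (15). Inserting the result in (12) yields

$$\|D^c\theta\|\le C\,c!\,\eta^{-(c-1)}\cdot\frac{\sqrt D}{\eta^2}\cdot\frac{e^{5c}}{K^4\eta^2}\le C\sqrt D\,e^{5c}K^{c-1}\le K^{-\omega}(CK)^c.$$

This proves (5) in the smooth regime and completes the proof of Theorem 4.3. ∎

## Appendix E: Proof of Theorem 5.1

The risk equals $\mathrm{Bias}_P^2(h)+\mathrm{Var}_n(h)$.

**Lower bound.** Theorem 4.1 gives the term $m^{-2\beta}$. For the term $\varepsilon_n$, use the laws from Step 1 of Appendix C with $N=\lceil n^{d/(2s+d)}\rceil$ and $t_i=1/N$.

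Changing one sign changes the law of the sample by Kullback–Leibler divergence at most $16n\delta^2/(3N)\le4/3$. By Pinsker's inequality, the total variation distance is at most $\sqrt{2/3}$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator gets at least $(1-\sqrt{2/3})N/2$ signs wrong in expectation under one of these laws. Each wrong sign costs at least $\delta^2/N$, so the worst-case risk is at least $\kappa\delta^2\ge\kappa\varepsilon_n$.

**Upper bound.** Let $K=\lfloor\kappa_1\sqrt{\min\{m,m_n\}}\rfloor$, where $\kappa_1\le\min\{1,1/C_0\}$ is chosen below. If $K<2$, then $\min\{m,m_n\}$ is bounded and the learner $h=0$ suffices. Otherwise $C_0K\le M\le k$, and Theorem 4.3 supplies a learner of capacity at most $M$.

We check its variance budget when $V<\infty$. Put $y=K^2/k\le\kappa_1^2\Lambda$. By (2),

$$\mathrm{Var}_k(h)\le(ky)^{-\omega}\big(e^{C_1y}-1\big)\le C_1\kappa_1^{2-2\omega}\,k^{-\omega}\Lambda\,e^{C_1\kappa_1^2\Lambda}.$$

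Let $a=1$ if $2s\le d$, and $a=\omega$ otherwise. If $C_1\kappa_1^2\le a/2$, then $\Lambda e^{C_1\kappa_1^2\Lambda}\le(2/a)e^{a\Lambda}$. In both regimes $k^{-\omega}e^{a\Lambda}=(eV)^a\le eV$. Thus

$$\mathrm{Var}_k(h)\le\frac{2eC_1}a\,\kappa_1^{2-2\omega}\,V,$$

which is at most $V$ for small $\kappa_1$, because $\omega<1$.

Finally, $K^2\le m_n\le n$, so (2) gives

$$\mathrm{Var}_n(h)\le CK^{2-2\omega}/n\le Cm_n^{1-\omega}/n=C\varepsilon_n.$$

The squared bias is at most $CK^{-4\beta}\le C(m^{-2\beta}+\varepsilon_n)$. Adding the two bounds completes the proof. ∎
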